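\documentclass[11pt,a4paper]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\calH}{\mathcal H}
\newcommand{\calU}{\mathcal U}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}

\begin{document}

\title[A short proof of the criterion for strict pre-dissipativity]{A short proof of the Lyapunov criterion for strict pre-dissipativity with quadratic storage in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

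\begin{abstract}
Gr\"une, Philipp, and Schaller characterized strict pre-dissipativity with quadratic storage by an algebraic condition and a Lyapunov-like form inequality. Their setting is that of generalized linear-quadratic problems on Hilbert spaces, with bounded control and cost operators and a control cost that dominates the control action. We give a short proof under the same hypotheses. It consists of one expansion of the dissipation inequality and one elementary perturbation estimate. The same estimate yields, without spectral theory, their two companion results: the form inequality alone gives strict pre-dissipativity at the optimal steady state if the control cost is coercive and the steady state operator has closed range, and the form inequality has a non-negative solution if the system is exponentially detectable. As a supplement, we use a theorem of Tr\'elat, Wang, and Xu to remove the range condition from their converse of the last statement.
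\end{abstract}

\maketitle

\section{Introduction}
Dissipativity in the sense of Willems \cite{Wil} asks for a storage function whose growth along trajectories is bounded by a given supply. In optimal control the supply is the running cost, measured from its value at a steady state, and the strict version of the property requires a margin that grows with the distance to this state. That margin produces Lyapunov functions in economic model predictive control \cite{DAR} and turnpike behavior of optimal trajectories \cite{GM}.

For generalized linear-quadratic problems, whose cost has a linear as well as a quadratic part, Gr\"une and Guglielmi \cite{GG18,GG21} tied strict dissipativity to detectability in finite dimensions. Gr\"une, Muff, and Schaller \cite{GMS} treated Hilbert spaces under spectral hypotheses on the generator, which were then removed by Gr\"une, Philipp, and Schaller \cite{GPS}. The main result of that paper \cite[Theorem 9]{GPS} concerns bounded control and cost operators satisfying the domination condition \eqref{e:KB} below. It says that a quadratic storage function for strict pre-dissipativity at a given steady state exists precisely when an algebraic condition and a Lyapunov-like form inequality hold. It is accompanied by results on the choice of the steady state \cite[Theorem 11]{GPS} and on exponential detectability \cite[Theorem 17]{GPS}. (Numbers refer to the arXiv version.)

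We prove these three theorems with their original hypotheses, using no result of \cite{GPS}. The point is that the form inequality survives an arbitrary forcing term $f$, at the price of a multiple of $\|f\|^2$ (Lemma~\ref{l:key}). The choice $f=Bu$ gives the main theorem and, on the set of steady states, the coercivity needed for the second one. The choice $f=-FCx$, with a stabilizing output injection $F$, shows that detectability implies the form inequality. For the main theorem we thus need neither the shifted control problem nor Lemmas 2 and 6 and Proposition 7 of \cite{GPS}. The spectral projections, the weak compactness argument, and the Schur complement that enter the other results there disappear as well.

The elementary ingredients have precedents. Scaling down the Lyapunov operator and using a Lagrange multiplier as the linear part of the storage function both occur in \cite{GMS,GPS}; for the multiplier see also \cite{DAR}. The square completed in Lemma~\ref{l:key} is the one used for $f=Bu$ in \cite{GPS}. Treating an output injection as a forcing term is familiar from the theory of output-to-state stability \cite{SW}, and Chen, Mironchenko, and Wirth \cite{CMW} use the injected semigroup to construct Lyapunov functions on Banach spaces. Our contribution is the reduction of the three theorems to one estimate.

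Section~\ref{s:ocp} fixes the setting, and Section~\ref{s:sd} contains the definition of strict pre-dissipativity and the estimate. The main theorem is Theorem~\ref{t:char} in Section~\ref{s:qsf}. It is followed by Theorem~\ref{t:some} on the optimal steady state, which also assumes a coercive control cost and a closed range. Section~\ref{s:det} treats detectability in Theorem~\ref{t:det}. It ends with a supplement, Proposition~\ref{p:conv}, which strengthens the converse part of that theorem by means of \cite{TWX} and is not used in the preceding proofs.

\section{Generalized linear-quadratic optimal control problems}\label{s:ocp}

\textbf{Notation.} The Hilbert spaces $\calH,\calU,\calY,\calZ$ are all real or all complex, and $L(\cdot,\cdot)$ denotes the bounded linear operators. We write $P\ge0$ if $P\in L(\calH)$ is self-adjoint and non-negative. An operator $K$ is \emph{coercive} if $\|Ku\|\ge k\|u\|$ for some $k>0$ and all $u$.

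\smallskip
\textbf{The OCP.} Let $A$ generate a $C_0$-semigroup $T(\cdot)$ on $\calH$. Let $B\in L(\calU,\calH)$, $C\in L(\calH,\calY)$, $K\in L(\calU,\calZ)$, $z\in\calH$, and $v\in\calU$. The optimal control problem (OCP) is
\begin{equation}\label{e:ocp}
\min_u\int_0^\tau\ell(x,u)\,dt\qquad\text{s.t.}\quad\dot x=Ax+Bu,\quad x(0)=x_0,
\end{equation}
where $\ell(x,u)=\|Cx\|^2+\|Ku\|^2+2\Re\ip zx+2\Re\ip vu$. As in \cite{GPS}, we assume throughout that, for some $c_K>0$,
\begin{equation}\label{e:KB}
\|Ku\|\ge c_K\|Bu\|,\qquad u\in\calU.
\end{equation}

For $y=(x,u)$ put
\[
My=Ax+Bu,\qquad Wy=(C^*Cx,K^*Ku),\qquad d=(z,v),
\]
so that $\ell(y)=\ip{Wy}y+2\Re\ip yd$. Since $B$ is bounded, the operator $M=[A\;B]$ with domain $\dom A\times\calU$ is closed and densely defined, and $M^*p=(A^*p,B^*p)$ with $\dom M^*=\dom A^*$. The elements $y_e=(x_e,u_e)$ of $\ker M$ are the \emph{controlled equilibria}, or steady states. Around such a point,
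\begin{equation}\label{e:cost}
\ell(y_e+y)-\ell(y_e)=\ip{Wy}y+2\Re\ip yg,
\end{equation}
where
\[
g:=Wy_e+d=(z+C^*Cx_e,\;v+K^*Ku_e).
\]

\section{Strict pre-dissipativity and the form inequality}\label{s:sd}

\begin{defn}
The OCP \eqref{e:ocp} is \emph{strictly pre-dissipative} at $(x_e,u_e)\in\ker M$, with a $C^1$ storage function $V:\calH\to\R$, if
\begin{equation}\label{e:diss}
V'(x)(Ax+Bu)\le\ell(x,u)-\ell(x_e,u_e)-\alpha(\|x-x_e\|)
\end{equation}
for all $(x,u)\in\dom M$ and some continuous, strictly increasing function $\alpha$ on $[0,\infty)$ with $\alpha(0)=0$. If $V$ is also bounded from below, the OCP is \emph{strictly dissipative}.
\end{defn}

For $P=P^*\in L(\calH)$, the \emph{form inequality} for the pair $(A,C)$ is the condition
\begin{equation}\label{e:lyap}
\exists\,\eta,m>0\ \ \forall x\in\dom A:\quad\|Cx\|^2-2\eta\Re\ip{Ax}{Px}\ge m\|x\|^2.
\end{equation}

\begin{lem}\label{l:key}
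Assume \eqref{e:lyap} and let $c>0$. Then there are $\gamma,\delta>0$ such that
\[
\|Cx\|^2+c^2\|f\|^2-2\gamma\Re\ip{Ax+f}{Px}\ge\delta\|x\|^2,\qquad x\in\dom A,\ f\in\calH.
\]
\end{lem}
\begin{proof}
For $0<\gamma\le\eta$, add the inequalities
\begin{align*}
\|Cx\|^2-2\gamma\Re\ip{Ax}{Px}&\ge(\gamma/\eta)\,m\|x\|^2,\\
c^2\|f\|^2-2\gamma\Re\ip f{Px}&\ge-(\gamma/c)^2\|P\|^2\|x\|^2.
\end{align*}
The first follows from \eqref{e:lyap} multiplied by $\gamma/\eta\le1$, the second from $\|cf-(\gamma/c)Px\|^2\ge0$. The constant $\delta=\gamma m/\eta-\gamma^2\|P\|^2/c^2$ is positive for small $\gamma$.
\end{proof}

\section{Quadratic storage functions}\label{s:qsf}
A storage function is \emph{quadratic} if it equals
\[
V_{P,w}(x)=\ip{Px}x+2\Re\ip wx
\]
for some $P=P^*\in L(\calH)$ and $w\in\calH$. Its derivative is $V_{P,w}'(x)h=2\Re\ip h{Px+w}$. We can now prove the main theorem.

\begin{thm}[{\cite[Theorem 9]{GPS}}]\label{t:char}
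Let $P=P^*\in L(\calH)$ and $y_e=(x_e,u_e)\in\ker M$. The following are equivalent:
\begin{enumerate}
\item[(i)] For some $\gamma>0$ and $w\in\calH$, the OCP \eqref{e:ocp} is strictly pre-dissipative at $y_e$ with storage function $V_{\gamma P,w}$.
\item[(ii)] $(z+C^*Cx_e,\,v+K^*Ku_e)\in\ran M^*$, and \eqref{e:lyap} holds.
\end{enumerate}
\end{thm}
\begin{proof}
Put $p=w+\gamma Px_e$ and evaluate \eqref{e:diss} for $V_{\gamma P,w}$ at the point $y_e+y$, where $y=(x,u)$. Because $My_e=0$, the left-hand side is $2\Re\ip{My}{\gamma Px+p}$. By \eqref{e:cost}, the dissipation inequality is therefore equivalent to
\begin{equation}\label{e:split}
q(y)+2\lambda(y)\ge\alpha(\|x\|),\qquad y=(x,u)\in\dom M,
\end{equation}
with the quadratic and linear parts
\begin{align*}
q(y)&=\|Cx\|^2+\|Ku\|^2-2\gamma\Re\ip{Ax+Bu}{Px},\\
\lambda(y)&=\Re\big(\ip yg-\ip{My}p\big).
\end{align*}
By the definition of the adjoint, $\lambda$ vanishes identically if and only if $p\in\dom M^*$ and $M^*p=g$. (In the complex case, test with $y$ and $iy$.)

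(i)$\Rightarrow$(ii). By \eqref{e:split}, $t^2q(y)+2t\lambda(y)\ge0$ for all $t\in\R$, so $\lambda(y)=0$. Hence $g=M^*p$. Moreover, $q(x,0)\ge\alpha(1)$ for all unit vectors $x\in\dom A$. By homogeneity, this is \eqref{e:lyap} with $\eta=\gamma$ and $m=\alpha(1)$.

(ii)$\Rightarrow$(i). Lemma~\ref{l:key} with $c=c_K$ and $f=Bu$, together with \eqref{e:KB}, gives $\gamma,\delta>0$ such that $q(y)\ge\delta\|x\|^2$. Take any $p$ with $M^*p=g$ and set $w=p-\gamma Px_e$. Then $\lambda=0$, and \eqref{e:split} holds with $\alpha(r)=\delta r^2$.
\end{proof}

The same estimate also locates a steady state at which the algebraic condition holds.

\begin{thm}[{\cite[Theorem 11]{GPS}}]\label{t:some}
Let $P=P^*\in L(\calH)$, let $K$ be coercive, and let $\ran M$ be closed. Then \eqref{e:lyap} holds if and only if the OCP \eqref{e:ocp} is strictly pre-dissipative at some $y_e\in\ker M$ with storage function $V_{\gamma P,w}$ for some $\gamma>0$ and $w\in\calH$. In that case $\ell$ has a unique minimizer on $\ker M$, and it can be taken as $y_e$.
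\end{thm}
\begin{proof}
The ``if'' part is contained in Theorem~\ref{t:char}. Assume \eqref{e:lyap}. For $y=(x,u)\in\ker M$, Lemma~\ref{l:key} with $c=c_K$ and $f=Bu=-Ax$ gives
\[
\ip{Wy}y=\|Cx\|^2+\|Ku\|^2\ge\delta\|x\|^2.
\]
As $K$ is coercive, $\ip{W\cdot}{\cdot}$ is thus an equivalent inner product on the closed subspace $\ker M$. The Riesz theorem provides $y_e\in\ker M$ with $\ip{Wy}{y_e}=-\ip yd$ for all $y\in\ker M$, that is, $g\perp\ker M$. By \eqref{e:cost}, $y_e$ is the unique minimizer of $\ell$ on $\ker M$. Since $M$ is closed and densely defined with closed range, $(\ker M)^\perp=\ran M^*$ by the closed range theorem \cite[Theorem IV.5.13]{Kato}. Now Theorem~\ref{t:char} applies.
\end{proof}

\begin{rem}
Coercivity of $K$ cannot simply be dropped, and it should be understood in \cite[Corollary 15]{GPS} as well. For the scalar data $A=-1$, $B=K=z=0$, $C=v=1$, the range of $M$ is closed and \eqref{e:lyap} holds with $P=0$. But $g\notin\ran M^*$ at every steady state, because its second component is $1$ and $B^*=0$.
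\end{rem}

It remains to decide when the storage function can be chosen bounded from below.

\begin{cor}[{\cite[Corollary 14]{GPS}}]\label{c:bdd}
The OCP \eqref{e:ocp} is strictly dissipative at $y_e\in\ker M$ with a quadratic storage function if and only if \eqref{e:lyap} holds with some $P\ge0$ for which $M^*p=g$ has a solution $p\in\ran P^{1/2}$.
\end{cor}
\begin{proof}
Suppose $V_{P,w}\ge-b$. Then $t^2\ip{Px}x+2t\Re\ip xw+b\ge0$ for all $t\in\R$, so $P\ge0$ and $|\Re\ip xw|^2\le b\|P^{1/2}x\|^2$. Thus $P^{1/2}x\mapsto\Re\ip xw$ is a well-defined bounded real-linear functional, and the Riesz theorem gives $w=P^{1/2}h$ for some $h$. Conversely, if $P\ge0$ and $w=P^{1/2}h$, then $V_{P,w}(x)=\|P^{1/2}x+h\|^2-\|h\|^2$ is bounded from below.

In the proof of Theorem~\ref{t:char}, the vectors $w$ that occur are $w=p-\gamma Px_e$ with $M^*p=g$, and every such $p$ can be used. For $P\ge0$, such a $w$ lies in $\ran(\gamma P)^{1/2}=\ran P^{1/2}$ exactly when $p$ does.
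\end{proof}

\section{Strict dissipativity and exponential detectability}\label{s:det}
A $C_0$-semigroup $S(\cdot)$ on $\calH$ is \emph{exponentially stable} if $S(\cdot)x\in L^2(0,\infty;\calH)$ for every $x$. By Datko's theorem \cite{Dat}, this is equivalent to exponential decay of $\|S(t)\|$. The pair $(A,C)$ is \emph{exponentially detectable} if the semigroup generated by $A+FC$ is exponentially stable for some $F\in L(\calY,\calH)$.

\begin{thm}[{\cite[Theorem 17]{GPS}}]\label{t:det}
\leavevmode
\begin{enumerate}
\item[(a)] If $(A,C)$ is exponentially detectable, then \eqref{e:lyap} holds with some $P\ge0$.
\item[(b)] If \eqref{e:lyap} holds with some $P\ge0$ such that $\ran C^*\subset\ran P$, then $(A,C)$ is exponentially detectable.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $A+FC$ generate the exponentially stable semigroup $S(\cdot)$, and define $P\ge0$ by $Px=\int_0^\infty S(t)^*S(t)x\,dt$. For $x\in\dom A$, differentiating $\ip{PS(t)x}{S(t)x}=\int_t^\infty\|S(s)x\|^2\,ds$ at $t=0$ gives
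\[
-2\Re\ip{(A+FC)x}{Px}=\|x\|^2.
\]
This is the form inequality for the pair $(A+FC,0)$. Apply Lemma~\ref{l:key} to that pair, with $c\|F\|\le1$ and $f=-FCx$. Since $c\|f\|\le\|Cx\|$, we get $\|Cx\|^2-2\gamma\Re\ip{Ax}{Px}\ge\delta\|x\|^2$.

(b) Here we keep the construction of \cite{GPS}. There is a unique linear map $G:\calY\to(\ker P)^\perp$ with $PG=C^*$. Its graph is closed, so it is bounded. For $F=-G/(2\eta)$ and $x\in\dom A$,
\[
2\eta\Re\ip{(A+FC)x}{Px}=2\eta\Re\ip{Ax}{Px}-\|Cx\|^2\le-m\|x\|^2.
\]
Integrating along the semigroup $S(\cdot)$ generated by $A+FC$ and using $P\ge0$, we obtain $m\int_0^\tau\|S(t)x\|^2\,dt\le\eta\ip{Px}x$ for every $\tau>0$. By density this holds for all $x\in\calH$. Let $\tau\to\infty$.
\end{proof}

This completes the proofs of the three theorems. The range condition in (b) can be removed if one accepts a deeper tool. The criterion of Tr\'elat, Wang, and Xu \cite[Theorem 3 of the preprint]{TWX}, applied to $(A^*,C^*)$, states that $(A,C)$ is exponentially detectable if and only if there are $\tau,c>0$ and $a\in(0,1)$ such that\footnote{For complex spaces, apply \cite{TWX} to the underlying real spaces. The resulting feedback shows that the problem of minimizing $\int_0^\infty(\|x\|^2+\|u\|^2)\,dt$ for the system $(A^*,C^*)$ has finite cost for every initial state. Its optimal feedback is complex linear and stabilizing \cite[Section 6.2]{CZ}.}
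\begin{equation}\label{e:twx}
\|T(\tau)x_0\|\le a\|x_0\|+c\,\|CT(\cdot)x_0\|_{L^2(0,\tau;\calY)},\qquad x_0\in\calH.
\end{equation}

\begin{prop}\label{p:conv}
If \eqref{e:lyap} holds with some $P\ge0$, then $(A,C)$ is exponentially detectable.
\end{prop}
\begin{proof}
Rescale $P$ so that $\eta=1$. Let $\tau>1$, $x_0\in\dom A$, $x(t)=T(t)x_0$, and $J=\int_0^\tau\|Cx(t)\|^2\,dt$. Integrating \eqref{e:lyap} along $x(\cdot)$ and using $P\ge0$ gives
\begin{equation}\label{e:int}
m\int_s^\tau\|x(t)\|^2\,dt\le\|P\|\,\|x(s)\|^2+J,\qquad0\le s\le\tau.
\end{equation}
With $\kappa=\sup_{0\le t\le1}\|T(t)\|^2$, it follows for $0\le s\le\tau-1$ that
\[
\|x(\tau)\|^2\le\kappa\int_{\tau-1}^\tau\|x(t)\|^2\,dt\le\frac\kappa m\big(\|P\|\,\|x(s)\|^2+J\big).
\]
Average over $s\in[0,\tau-1]$ and use \eqref{e:int} again, now with $s=0$:
\[
\|x(\tau)\|^2\le\frac{\kappa\|P\|}{m^2(\tau-1)}\big(\|P\|\,\|x_0\|^2+J\big)+\frac\kappa m\,J.
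\]
For large $\tau$ the coefficient of $\|x_0\|^2$ is at most $1/4$. Taking square roots and extending by density, we obtain \eqref{e:twx} with $a=1/2$.
\end{proof}

Together with Corollary~\ref{c:bdd}, this shows that strict dissipativity with a quadratic storage function implies exponential detectability. If $z=0$ and $v=0$, the converse holds at $y_e=0$: combine Theorem~\ref{t:det}(a) with Corollary~\ref{c:bdd} for $p=0$.

\section{Conclusion}
The two conditions in the criterion of \cite{GPS} are the linear and the quadratic part of the single inequality \eqref{e:split}. The linear part has to vanish, and the quadratic part is controlled by Lemma~\ref{l:key}. The same lemma gives the optimal steady state, for coercive $K$ and closed $\ran[A\;B]$, and the passage from detectability to the form inequality. With the criterion of \cite{TWX}, solvability of the form inequality by a non-negative operator turns out to be equivalent to exponential detectability. Unbounded control or output operators are not covered by these arguments.

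\end{document}
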